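\documentclass{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Noise seeded clocks: on the limits to the coherence of two-population quasi-cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How regular can an oscillation be when only demographic noise sustains it? We study the exact master equation of two populations of size $V$ that regulate each other's birth and die at unit per capita rate. Regularity is measured by the number $Q$ of turns completed in the phase plane before their count becomes uncertain by one turn. The mean period is assumed to be at most a fixed number of lifetimes. For monotone responses bounded by twice their equilibrium value, whatever their shape and gain, the turns around the fixed point obey $Q=O(\sqrt{V/\log V})$. For arbitrary responses, $Q=O(V/\log V)$. Both bounds are attained up to powers of $\log V$. In particular, a loop with globally stable rate equations, but very large peak rates, can keep time for $V^{1-o(1)}$ periods. The second bound comes from a sharp logarithmic improvement of the kinetic uncertainty relation, valid under a discrete Bendixson condition with bounded contraction per period. A third species inserted in the loop lifts both limits and yields $Q$ of order $V$ with ordinary sigmoids.
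\end{abstract}

\maketitle

\section{Introduction}

Finite populations can oscillate even when their rate equations predict a stable steady state. Random births and deaths keep exciting a damped mode, and the resulting signal is known as a quasi-cycle \cite{NG,MN,BG}. A minimal example is an excitatory and an inhibitory population coupled through sigmoids of Wilson--Cowan type \cite{WC,Zankoc}. Di Patti, Fanelli and Rosi \cite{DFR} recently examined how a third species can enhance or suppress the quasi-cycles of this pair, and proposed such units as building blocks for a theory of synchronization.

The first thing to know about such a unit is how long it remembers its phase. A limit cycle in a system of size $V$ does so for a number of periods proportional to $V$ \cite{Gaspard}. For quasi-cycles the available answer rests on the linear noise approximation. It predicts that the phase is lost after about one lifetime, whatever the size, so that the number of coherent cycles grows without bound with the gain. The approximation requires $V\to\infty$ at fixed response functions. It therefore cannot say what a population of given size can achieve, or whether a third species is needed.

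Several exact constraints are known. The kinetic uncertainty relation \cite{KUR} bounds the number of coherent cycles by the number of reactions per cycle. Other bounds involve dissipation, affinities or cycle lengths \cite{BS,KOI,Gu}. These results concern general Markov processes and do not distinguish a quasi-cycle from a limit cycle. For networks with arbitrary regulation functions there are trade-offs between stationary variances \cite{Yan,Anderson}, and limits on dephasing were announced in \cite{APS}. It is also known that precise timing can coexist with noisy amplitudes in circuits with more components or many assembly steps \cite{MJ,PT}. We are not aware of a bound on coherence that exploits the property which makes the two-population loop a quasi-cycle oscillator, namely that its flow contracts areas.

The present work supplies such bounds, directly for the master equation. At bounded period, the best coherence is $V^{1/2+o(1)}$ for two populations with saturating monotone responses. Without saturation it is $V^{1-o(1)}$, but always $O(V/\log V)$. For three populations it is of order $V$. The proofs of the upper bounds use no expansion in the system size. They combine a decomposition of the trajectory into simple loops, a minimum principle inside a loop, and the logarithmic energy of a planar vortex.

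\section{The two-species stochastic model}

Let $n=(x,y)\in\{0,1,\dots\}^2$ count the individuals of types $X$ and $Y$. The transitions and their total rates are
\begin{equation}\label{eq:model}
x\xrightarrow{\,f\,}x+1,\qquad y\xrightarrow{\,g\,}y+1,\qquad x\xrightarrow{\,ax\,}x-1,\qquad y\xrightarrow{\,by\,}y-1,
\end{equation}
with $a,b>0$ and $f,g\ge0$ functions of the state. Write $r(n,n')$ for these rates, $q(n)=\sum_{n'}r(n,n')$, and $L$ for the generator. The chain is always taken non-explosive and stationary, with law $P$ and finite activity $\mathcal A=\sum_nP(n)q(n)$. Births and deaths balance, so $\mathcal A=2(a\E x+b\E y)$.

We call \eqref{eq:model} a \emph{loop} if $f=f(y)$, $g=g(x)$ and $a=b=1$, so that time is measured in lifetimes. A loop is \emph{monotone} if $f$ is nonincreasing and $g$ nondecreasing. Its rate equations $\dot x=f(y)-x$, $\dot y=g(x)-y$, with $f,g$ interpolated monotonically and smoothly, then have bounded orbits, one fixed point and divergence $-2$. By Bendixson's criterion the fixed point attracts every orbit.

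A monotone loop is \emph{saturating of size $V$}, for an integer $V\ge2$, if
\begin{equation}\label{eq:sat}
f(V)=g(V)=V,\qquad 0\le f,g\le 2V .
\end{equation}
After a change of time unit, this class contains the single-node model of \cite{Zankoc} with volume $2V$, at every gain. It also contains the model of \cite{DFR} with the third species held at its mean.

To count cycles, fix the centre $o=(x_*-\frac12,y_*-\frac12)$ of a lattice square, with integers $x_*,y_*\ge1$. For saturating loops, and in all the examples, we take $o=(V+\frac12,V+\frac12)$. Let $W_t$ be the angle swept around $o$ during $[0,t]$, measured in turns. Define
\begin{equation}
J=\E W_1,\qquad T=\frac1{|J|},\qquad t_c=\sup\{t:\Var W_s\le1\text{ for all }s\le t\},\qquad Q=\frac{t_c}{T},
\end{equation}
assuming $J\neq0$. Thus $T$ is the mean period and $Q$ the number of coherent cycles. The mean number of reactions per cycle is $N=\mathcal AT$. The kinetic uncertainty relation \cite{KUR} states that $(\E W_t)^2\le\mathcal At\,\Var W_t$, and so
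\begin{equation}\label{eq:kur}
Q\le N
\end{equation}
for any number of species.

The lattice analogue of minus the divergence is
\begin{equation*}
\kappa(n)=\sum_{n'}r(n',n)-q(n).
\end{equation*}
For $x,y\ge1$ it equals $a+b+f(x-1,y)-f(x,y)+g(x,y-1)-g(x,y)$. The \emph{Bendixson condition} is that $\kappa\ge0$ at all these sites. The mean contraction rate is $\Lambda=\sum_nP(n)\kappa(n)_+$, which we assume finite. Every loop satisfies the condition, with $\Lambda\le2$. From now on $C$ and $c$ are positive absolute constants, which may change from line to line.

\begin{theorem}\label{th:1}
Every model \eqref{eq:model} that satisfies the Bendixson condition obeys, for every centre $o$,
\begin{equation}\label{eq:main}
Q\log Q\le Ce^{C\Lambda T}N .
\end{equation}
In particular, a loop with arbitrary $f,g$, mean populations at most $V\ge2$ and period $T\le T_0$ has $Q\le C(T_0)V/\log V$.
\end{theorem}

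\begin{theorem}\label{th:2}
Every saturating loop of size $V$ obeys
\begin{equation}
Q\log Q\le Ce^{CT}\sqrt{V\log V}.
\end{equation}
In particular, $Q\le C(T_0)\sqrt{V/\log V}$ if $T\le T_0$.
\end{theorem}

\begin{theorem}\label{th:3}
For all large $V$ the following systems exist, each with mean populations at most $5V$ and period $T\le7$:
\begin{enumerate}
\item[(a)] a saturating loop of size $V$ with $Q\ge c\sqrt V/(\log V)^5$;
\item[(b)] a monotone loop with $Q\ge cV/(\log V)^5$;
\item[(c)] a model \eqref{eq:model} satisfying the Bendixson condition, with $\Lambda\le C$, $N\le CV$ and $Q\ge cV/\log V$;
\item[(d)] a ring of three species with unit lifetimes, each born at a rate in $[V/2,3V/2]$ given by a sigmoid of the preceding one, with $Q\ge cV$ for the turns of $(x,y)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that the exponents in the two upper bounds are exact. Part (c) shows that the logarithm in \eqref{eq:main} is optimal. Part (d) is optimal by \eqref{eq:kur}.

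\section{Role of area contraction in limiting coherence}

\subsection{From the variance to an energy}

For a directed edge $e=(n,n')$ let $\phi_e=P(n)r(n,n')$ be its stationary flux, and $\beta_e$ the signed angle it subtends at $o$, in turns. Put $h_s(n)=\E_nW_s$. For $s\le t$, the conditional expectation of $W_t$ given the past is $W_s+h_{t-s}(n_s)$. The variance of $W_t$ is at least the expected sum of the squared jumps of this martingale:
\begin{equation*}
\Var W_t\ge\int_0^t\sum_{e=(n,n')}\phi_e\,[\beta_e+h_s(n')-h_s(n)]^2\,ds .
\end{equation*}
It suffices to bound $|J|t$ for each $t<t_c$, and in the proofs of Theorems \ref{th:1} and \ref{th:2} we write $Q$ for this number. Choosing a suitable $s$ gives an antisymmetric edge function $\alpha_e=\beta_e+h_s(n')-h_s(n)$, defined on the support of $P$, with
\begin{equation}\label{eq:energy}
\sum_e\phi_e\alpha_e^2\le\frac{|J|}{Q}.
\end{equation}
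The circulation of $\alpha$ is one around the lattice square centred at $o$, and zero around every other square. Only these properties are used below. Both theorems therefore also hold with $Q$ replaced by $|J|t/\Var W_t$, for any $t>0$.

\subsection{The stationary law along a cycle}

Follow the trajectory and erase a closed path whenever a state is repeated. Each erased path is a simple directed cycle $\Gamma$, rooted at the repeated state. Let its \emph{weight} $w(\Gamma)$ be the long-run number of such erasures per unit time. This is the circulation decomposition of a Markov chain \cite{JQQ}, and
\begin{equation}\label{eq:cycles}
\phi_e=\sum_{\Gamma\ni e}w(\Gamma).
\end{equation}
Indeed, deaths make the state $(0,0)$ accessible from everywhere, hence positive recurrent. Every excursion from it is erased completely, and the renewal theorem gives the limits. A simple planar cycle winds $0$ or $\pm1$ times around $o$, and $J=\sum_e\phi_e\beta_e$. The cycles that surround $o$ thus have total weight at least $|J|$.

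For disjoint sets of states $A,B$, let $\nu(A,B)$ be the long-run number of passages from $A$ to $B$ per unit time. It is symmetric in $A,B$ and invariant under time reversal.

\begin{lemma}\label{lem:pass}
Let $A,B,A'$ be disjoint, with $A'$ possibly empty.

(i) The cycles that meet both $A$ and $B$ and are rooted in $A\cup B$ have total weight at most $\nu(A,B)$.

(ii) If $0\le F\le1$, with $F\le\frac12$ on $A$ and $F=1$ on $B$, then
\begin{equation*}
\nu(A,B)\le2\nu(A,A')+2\sum_{n\notin B\cup A'}P(n)\,(LF(n))_+ .
\end{equation*}
\end{lemma}

\begin{proof}
(i) Record the visits to $A$ and $B$ during $[0,t]$ as a word in two letters. It has $2\nu(A,B)t+o(t)$ changes of letter. An erasure deletes letters and so cannot increase this number. The erasure of a cycle of the stated kind replaces a block that contains both letters, and begins and ends with the same one, by that single letter. It removes at least two changes.

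(ii) Consider the successive time intervals that begin with a visit to $A$ and end at the next visit to $B\cup A'$. Let $\nu_B$ and $\nu_{A'}$ be the rates of those ending in $B$ and in $A'$. On the former $F$ gains at least $\frac12$, and on the latter it loses at most $\frac12$. Dynkin's formula bounds $\frac12(\nu_B-\nu_{A'})$ by the sum in the statement. Finally, $\nu(A,B)\le\nu_B+\nu_{A'}$ and $\nu_{A'}\le\nu(A,A')$.
\end{proof}

The next lemma says that $P$ varies little along most cycles, however large or irregular the rates are. For $k\in\mathbb Z$ put
\begin{equation*}
A_k=\{P\ge2^{k+1}\},\qquad B_k=\{P\le2^k\},\qquad\nu_k=\nu(A_k,B_k).
\end{equation*}

\begin{lemma}\label{lem:harnack}
One has $\sum_k\nu_k\le4\Lambda$. The cycles on which $\max P>2^{3+32\Lambda T}\min P$ have total weight at most $|J|/8$.
\end{lemma}

\begin{proof}
The time-reversed chain has generator $L^\dagger$, with rate $P(n')r(n',n)/P(n)$ from $n$ to $n'$. Take $F=\min(1,2^k/P)$. Then $PF\le2^k$, with equality outside $B_k$. The stationary master equation gives, for $n\notin B_k$,
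\begin{equation*}
P(n)L^\dagger F(n)=\sum_{n'}P(n')F(n')r(n',n)-P(n)F(n)q(n)\le2^k\kappa(n).
\end{equation*}
Lemma \ref{lem:pass}(ii) for the reversed chain yields $\nu_k\le2^{k+1}\sum_{P(n)>2^k}\kappa(n)_+$. Summing the geometric series proves the first claim.

Let $b(\Gamma)$ count the $k$ for which $\Gamma$ meets both $A_k$ and $B_k$. On $\Gamma$ we have $\max P\le2^{b(\Gamma)+2}\min P$. The root lies outside $A_k\cup B_k$ for at most one $k$. Lemma \ref{lem:pass}(i) therefore gives $\sum_\Gamma w(\Gamma)(b(\Gamma)-1)_+\le4\Lambda$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The cost of the vortex}

Put $m=\min(ax_*,by_*)$.

\begin{lemma}\label{lem:vortex}
Assume the Bendixson condition. Suppose that the cycles which surround $o$ and contain a state with $P\ge p>0$ have total weight at least $|J|/2$. Then either $Q\le C$ or
\begin{equation*}
Q\log Q\le Ce^{C\Lambda T}\frac{|J|}{mp}.
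\end{equation*}
\end{lemma}

\begin{proof}
By \eqref{eq:energy} and \eqref{eq:cycles}, the cycles with $\sum_{e\in\Gamma}\alpha_e^2>8/Q$ have weight at most $|J|/8$. Together with Lemma \ref{lem:harnack}, this leaves a cycle $\Gamma$ around $o$ with
\begin{equation}\label{eq:good}
\sum_{e\in\Gamma}\alpha_e^2\le\frac8Q,\qquad\min_\Gamma P\ge p':=2^{-3-32\Lambda T}p .
\end{equation}

Let $D$ be the closed region bounded by $\Gamma$. We claim that $P\ge p'$ at all sites of $D$. Suppose that the minimum over $D$ is attained at an interior site $n=(x,y)$. Then $x,y\ge1$, and
\begin{equation*}
P(n)q(n)=\sum_{n'}P(n')r(n',n)\ge P(n)\sum_{n'}r(n',n)\ge P(n)q(n).
\end{equation*}
The death rate from $(x+1,y)$ is positive, so equality forces $P(x+1,y)=P(n)$. Moving to the right we reach $\Gamma$, which proves the claim. Consequently a horizontal edge of $D$ with right endpoint $(x,y)$ carries a death flux at least $mp'x/x_*$. A vertical edge with upper endpoint $(x,y)$ carries at least $mp'y/y_*$.

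Let $S_\rho$ be the square of side $2\rho+1$ centred at $o$, for an integer $\rho\ge1$. Sum the circulation of $\alpha$ over the lattice squares in $D\cap S_\rho$. The total is one, and only edges of $\Gamma\cap S_\rho$ and of $\partial S_\rho\cap D$ contribute. By \eqref{eq:good} and the Cauchy--Schwarz inequality, the former contribute at most $C\rho/\sqrt Q$. For $\rho\le\rho_1:=c\sqrt Q$ the latter contribute at least $\frac12$. Orienting them in the direction of deaths, we obtain
\begin{equation}\label{eq:ring}
\sum_{e\in\partial S_\rho\cap D}\phi_e\alpha_e^2\ge\frac14\Big(\sum_{e\in\partial S_\rho\cap D}\frac1{\phi_e}\Big)^{-1}\ge\frac{mp'}{8\,[s_\rho(x_*)+s_\rho(y_*)]},\qquad s_\rho(z)=\sum_{j\ge1,\ |j-z|\le\rho}\frac zj .
\end{equation}

If $\rho\le z/2$, then $s_\rho(z)\le6\rho$. Otherwise $s_\rho(z)\le z(1+\log3\rho_1)$. Hence $s_\rho(z)\le6\rho$ unless $z/2<\rho<z(1+\log3\rho_1)$. The sum of $1/\rho$ over this exceptional range is at most $C+\log\log3\rho_1$. The boundaries $\partial S_\rho$ are disjoint, so summing \eqref{eq:ring} gives, for $Q$ larger than an absolute constant,
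\begin{equation*}
\frac{|J|}Q\ge c\,mp'\,(\log\rho_1-2\log\log3\rho_1-C)\ge c\,mp'\log Q . \qedhere
\end{equation*}
\end{proof}

The minimum principle in this proof says that the stationary distribution has no crater. A crater is a customary sign of a noisy limit cycle in data \cite{PK}. Its absence forces the process to visit the centre, where the phase is most sensitive to noise.

\begin{proof}[Proof of Theorem \ref{th:1}]
By \eqref{eq:cycles}, $\sum_\Gamma w(\Gamma)|\Gamma|=\mathcal A$. Thus $N\ge4$, and the cycles longer than $4N$ have weight at most $|J|/4$. By symmetry assume $m=by_*$. A cycle around $o$ of length at most $4N$ uses a death $(x,y_*)\to(x,y_*-1)$ with $|x-x_*|\le2N$. There are at most $5N$ such edges, each with rate $m$. Those of these cycles that lie in $\{P<p\}$ therefore have weight at most $5Nmp$. Lemma \ref{lem:vortex} applies with $p=|J|/(20Nm)$ and gives \eqref{eq:main}. For a loop, use $\Lambda\le2$ and $N\le4VT$.
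\end{proof}

\section{Role of saturation: the square root law}

For a saturating loop we shall apply Lemma \ref{lem:vortex} with a much larger value of $p$. Put $\tilde g(x)=g(x)-V$ and $\tilde f(y)=V-f(y)$. Both functions are nondecreasing, vanish at $V$, and have modulus at most $V$. Define $H(n)=H_1(x)+H_2(y)$ by
\begin{equation*}
H_1(V)=H_2(V)=0,\qquad H_1(x+1)-H_1(x)=\tilde g(x),\qquad H_2(y+1)-H_2(y)=\tilde f(y).
\end{equation*}
Monotonicity gives $0\le H\le R:=(x-V)\tilde g+(y-V)\tilde f$.

\begin{lemma}\label{lem:tail}
Let $\lambda=V^{-3/2}\sqrt{\log V}$. For $V\ge C$, every saturating loop satisfies $P(n)\le V^{22}e^{-\lambda H(n)}$.
\end{lemma}

\begin{proof}
Let $G=e^{-\lambda H}$ and $L^*G(n)=\sum_{n'}G(n')r(n',n)-q(n)G(n)$. Since $\tilde g(x-1)\le\tilde g(x)$, and likewise for $\tilde f$,
\begin{equation*}
\frac{L^*G}{G}\le2+f(e^{\lambda\tilde g}-1)+(x+1)(e^{-\lambda\tilde g}-1)+g(e^{\lambda\tilde f}-1)+(y+1)(e^{-\lambda\tilde f}-1).
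\end{equation*}
This also holds on the axes, where a nonnegative term is absent from the left side. Use $e^s-1\le s+s^2$ for $|s|\le1$, and $\lambda V\le\frac12$. The linear terms sum to $-\lambda(R+\tilde g+\tilde f)$, and the quadratic ones to at most $\lambda^2(8V^3+VR)$. Therefore
\begin{equation*}
L^*G/G\le-\lambda H/2+3+8\log V,
\end{equation*}
which is nonpositive where $G\le V^{-22}$. Since $L^\dagger(G/P)\le L^*G/P$, the ratio $G/P$ is a nonnegative supermartingale for the reversed chain until it enters $\{G>V^{-22}\}$. This set contains the recurrent state $(V,V)$, and $G/P\ge V^{-22}$ on it. Optional stopping proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
The mean populations are at most $2V$. If $V\le C$ or $T\ge V$, the claim thus follows from Theorem \ref{th:1}. Assume otherwise, and set $h=32V^{3/2}\sqrt{\log V}$. By Lemma \ref{lem:tail}, $P\le V^{-10}$ on $\{H>h\}$. Each population is also dominated by a Poisson variable of mean $2V$. With $\Omega=\{H\le h,\ x,y\le3V\}$ we get
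\begin{equation}\label{eq:outside}
\sum_{n\notin\Omega}P(n)q(n)\le V^{-6}.
\end{equation}

Let $\xi=n-o$, with polar angle $\vartheta$. Fix a smooth function $F$ of $\vartheta$ with values in $[0,1]$, equal to $0$ where $\cos\vartheta\ge0$ and to $1$ where $\cos\vartheta\le-\frac12$. The drift of the chain is $(-\tilde f,\tilde g)-\xi-(\frac12,\frac12)$, and its radial part $-\xi$ does not act on $F$. The edges at $n$ stay at distance at least $|\xi|/3$ from $o$. Taylor's formula gives, on $\Omega$,
\begin{equation*}
|LF|\le C\,\frac{|\xi_1\tilde g|+|\xi_2\tilde f|+V}{|\xi|^2}.
\end{equation*}
Now $\sum_y|\xi_1|/|\xi|^2\le C$, and telescoping gives $\sum_{x:H_1(x)\le h}|\tilde g(x)|\le2h+V$. The same holds with the coordinates exchanged. Hence
\begin{equation}\label{eq:LF}
\sum_{n\in\Omega}|LF(n)|\le C(h+V\log V)\le Ch .
\end{equation}

Consider a cycle around $o$ contained in $B_k$. It has states with $\cos\vartheta\ge\frac12$ and states with $\cos\vartheta\le-\frac12$. For the cycles whose root has $\cos\vartheta\ge0$, apply both parts of Lemma \ref{lem:pass} with
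\begin{equation*}
A=B_k\cap\{\cos\vartheta\ge0\},\qquad B=B_k\cap\{\cos\vartheta\le-\tfrac12\},\qquad A'=A_k .
\end{equation*}
For the other roots use the mirror image. By \eqref{eq:outside} and \eqref{eq:LF}, all these cycles have total weight at most
\begin{equation}\label{eq:low}
4\nu_k+C2^kh+CV^{-6}.
\end{equation}

We have $\sum_k\nu_k\le8$. Among any $\lceil160T\rceil$ consecutive values of $k$, one therefore has $\nu_k\le|J|/20$. Choose it among the largest values with $2^k\le c|J|/h$, for a small $c$. Then \eqref{eq:low} is at most $|J|/2$, while $2^k\ge ce^{-CT}|J|/h$. Lemma \ref{lem:vortex}, with $p=2^k$ and $m=V+1$, gives $Q\log Q\le Ce^{CT}h/V$.
\end{proof}

\section{Noise seeded clocks and the role of a third species}

We now describe the systems of Theorem \ref{th:3}. The estimates are proved in the appendices. Write $u=x-V$ and $v=y-V$, and take $a=b=1$.

\emph{A high-gain loop.} For part (a), let $[s]$ denote $s$ truncated to $[-V/2,V/2]$, and take
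\begin{equation}\label{eq:exa}
f=V-[\omega v],\qquad g=V+[\omega u],\qquad\omega=\frac{\sqrt V}{(\log V)^2}.
\end{equation}
This is an ordinary quasi-cycle. The gain is almost as large as it can be before the fluctuations reach saturation.

\emph{A clock with random amplitude.} For parts (b) and (c) take
\begin{equation}\label{eq:exb}
g=V+\frac u2,\qquad f=\Big(V-\frac v2\Big)_++K\,\one_{\{v\le0\}},\qquad
K=\begin{cases}V^2/(\log V)^2&\text{in (b)},\\ V(2V-x)_+&\text{in (c)}.\end{cases}
\end{equation}
Above the line $v=0$ the motion is a damped linear rotation, and a half-turn takes time $2\pi$ at every amplitude in the linear range. The half-plane $v\le0$ acts as a wall. A burst of births carries the state along it from left to right, almost instantly. The burst is ended by a small number of reactions of $Y$, so its size is random, and this randomness feeds the oscillation. The time spent in the wall is too short to disturb the timing. The strong noise thus acts on the amplitude and spares the phase.

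\emph{A third species in the loop.} For part (d), let a species $Z$ relay the inhibition of $X$ by $Y$. With $\varphi(s)=\frac12\tanh(2ks)$, the birth rates of $X$, $Y$ and $Z$ are
\begin{equation}\label{eq:exd}
V[1-\varphi(z/V-1)],\qquad V[1+\varphi(x/V-1)],\qquad V[1+\varphi(y/V-1)],
\end{equation}
where $k$ is fixed and slightly larger than $2$. This is a classical negative feedback ring. Its flow still contracts volumes, but it has a limit cycle. That $Q$ should then be of order $V$ is well known from weak-noise theory \cite{Gaspard}. We prove it for the stationary chain so that the comparison with Theorems \ref{th:1} and \ref{th:2} is rigorous.

\section{Conclusion}

We have determined, up to logarithms, how coherent two cross-regulating populations can be when their period is at most a fixed number $T_0\ge7$ of lifetimes. In the saturating class \eqref{eq:sat}, no shape and no gain give more than order $\sqrt V$ coherent cycles. A third species in the loop raises this to order $V$. Without saturation, demographic noise alone can drive a clock that comes within logarithms of a limit cycle. A long phase memory is therefore no proof that the rate equations oscillate. Bendixson's criterion survives in the master equation as the factor $\log Q$ in \eqref{eq:main}.

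The bounds concern the count of turns in the phase plane, and they weaken exponentially with the period. The exact powers of $\log V$ for loops remain open. The clock \eqref{eq:exb} needs a response that is sensitive to a single individual. Finally, the upper bounds do not cover a third species that fluctuates without receiving feedback, as in \cite{DFR}. Whether such a species can break the square root law is a natural next question.

\appendix

\section{Conventions for the examples}

A quantity is \emph{negligible} if it is $O(V^{-j})$ for every $j$. In all the examples the birth rate of $X$ is at most $CV^2$, and the other birth rates are at most $C(V+x)$. Comparison with immigration--death processes shows that the chains are positive recurrent. It also shows that each moment of $q$, and of the number of jumps in a time polynomial in $V$, is polynomially bounded.

By the Cauchy--Schwarz inequality, a set of negligible stationary mass has negligible flux. It is thus visited in polynomial time with negligible probability. Likewise, negligible events contribute negligibly to the moments of $W_t$.

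In each example we find $J_0$ and $t_1$, with $|J_0|t_1\to\infty$, such that
\begin{equation}\label{eq:goal}
\E(W_t-J_0t)^2\le1\qquad(t\le t_1).
\end{equation}
This implies $J=(1+o(1))J_0$ and $Q\ge(1-o(1))|J_0|t_1$.

We also use Kac's second moment bound \cite{FP}. If $I_t$ is a nondecreasing additive functional with jumps at most $C$, possibly stopped at an exit time, the Markov property gives
\begin{equation}\label{eq:kac}
\E I_t^2\le\E I_t\,\big(C+2\sup_n\E_nI_t\big).
\end{equation}

\section{The high-gain loop}

We first bound the transition probabilities $p_s$ of \eqref{eq:exa} by Nash's method \cite{Nash}. For either $F=p_s(n,\cdot)$ or $F=p_s(\cdot,n)$,
\begin{equation*}
\frac d{ds}\|F\|_2^2=-\sum_{n',n''}r(n',n'')[F(n'')-F(n')]^2+\sum_{n'}\kappa(n')F(n')^2,\qquad\|F\|_1\le e^{2s}.
\end{equation*}
The norms refer to counting measure, and the computation is justified by first killing the chain outside a large box. We have $\kappa\le2$, and every edge carries a birth rate at least $V/2$. Nash's inequality on the quadrant, $\|F\|_2^4\le C\|\nabla F\|_2^2\|F\|_1^2$, gives $\|F\|_2^2\le C/(Vs)$ for $s\le1$. By the Chapman--Kolmogorov equation,
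\begin{equation}\label{eq:nash}
p_s(n,n')\le\frac C{Vs}\quad(s\le1),\qquad P(n)\le\frac CV .
\end{equation}

Outside the linear range $|u|,|v|\le V/2\omega$ we have $H\ge cV^{3/2}(\log V)^2$. By Lemma \ref{lem:tail} and the Poisson tails, that set is negligible. Let $\eta(n)=V/|n-o|^2$ in the linear range, and $\eta=0$ elsewhere. In this range Taylor's formula shows that $W$ has drift $\omega/2\pi+O(\eta)$ and quadratic variation rate $O(\eta)$. By \eqref{eq:nash},
\begin{equation*}
\E\eta\le C\log V,\qquad\sup_n\E_n\int_0^1\eta(n_s)\,ds\le\int_0^1\min\Big(2V,\frac{C\log V}s\Big)ds\le C(\log V)^2 .
\end{equation*}
Then \eqref{eq:kac} gives $\E(W_t-\omega t/2\pi)^2\le Ct(\log V)^3+o(1)$ for $t\le1$. So \eqref{eq:goal} holds with $J_0=\omega/2\pi$ and $t_1=c/(\log V)^3$. This proves Theorem \ref{th:3}(a).

\section{The clock with random amplitude}

Put $\ell=(\log V)^2$ in case (b) and $\ell=1$ in case (c). In both cases $K\ge V^2/2\ell$ for $u\le V/2$. The \emph{wall} is the set $\{v\le0\}$. Let $\tau$ be the exit time from the box $\{x\le9V/2,\ y\le3V\}$, and set
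\begin{equation*}
\zeta=u+iv,\qquad t_*=\frac V{\ell^2\log V}.
\end{equation*}

\subsection{The process stays in the box}

In case (b) let $s=u/V$, and define $U$ by $U(0)=0$ and $U'(s)=\min(s,3)-\frac14$. For a small fixed $\varepsilon>0$ put $G=\exp[\varepsilon(\ell U(s)/2-v)]$. Then
\begin{equation*}
\frac{LG}G=\frac{\varepsilon V}2U'(s)\one_{\{v\le0\}}-(1-e^{-\varepsilon})\frac{Vs}2+(e^\varepsilon-1)v+2V(\cosh\varepsilon-1)+O(\ell(1+|s|)).
\end{equation*}
On the wall this is at most $-\varepsilon V/8+O(\varepsilon^2V+\ell)\le-1$. Off the wall there are three cases:
\begin{itemize}
\item if $s\ge2$ and $v\le u/4$, then $LG\le0$;
\item if $s\ge2$ and $v>u/4$, then $G\le e^{-\varepsilon v/2}$ and $LG\le CV$;
\item if $s\le2$, then $U\le\frac32$ and $LG\le CVe^{3\varepsilon\ell/4}$.
\end{itemize}
The Poisson tail of $x$ justifies $\E LG=0$, so $\E[G\one_{\{v\le0\}}]\le CVe^{3\varepsilon\ell/4}$. Since $U(3)=\frac{15}4$, the part of the wall with $x\ge4V$ is negligible.

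Off the wall, $X$ is born at rate at most $V$. Comparison with an immigration--death process then gives $x\le9V/2$ during polynomial times, up to a negligible event. In case (c) the same holds because $f\le3V/2$ for $x\ge2V$. In both cases $g\le11V/4$ follows, and another comparison gives $y\le3V$. Thus $\{\tau\le V\}$ is negligible.

\subsection{A single flight}

Let $\theta$ be the continuous angle around $o$, in turns, and put $\Phi=\lfloor\theta\rfloor+\min(2(\theta-\lfloor\theta\rfloor),1)$. Then $0\le\Phi-\theta\le\frac12$, and $\Phi$ is constant during a stay in the wall. A \emph{flight} is a stay in $\{v\ge1\}$, including its entry and exit jumps and stopped at $\tau$. Its \emph{error} $\delta$ is its increment of $\Phi$ minus its duration divided by $2\pi$. On $\{\tau>t\}$,
\begin{equation}\label{eq:decomp}
\Big|W_t-\frac t{2\pi}\Big|\le\frac12+\Big|\sum_j\delta_j\Big|+\frac{\text{time in the wall}}{2\pi},
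\end{equation}
where the first and last flights are cut at times $0$ and $t$.

Consider a flight from $\zeta_0$, of duration $\sigma$. During it $L\zeta=(-1+\frac i2)\zeta$, so that
\begin{equation*}
e^{(1-i/2)s}\zeta_s=\zeta_0+M_s
\end{equation*}
with $M$ a martingale. For $s\le3\pi$ its jumps are bounded and its quadratic variation rate is at most $CV$.

We first show that $\E\sigma^2\le C$, uniformly in $\zeta_0$. Let $Y=\operatorname{Im}M_{\sigma\wedge2\pi}$. It has mean zero and $\E Y^4\le CV^2$. If $\sigma>2\pi$ with probability at least $\frac12$, the deaths of the second species give $\E Y^2\ge cV$. H\"older's inequality then yields $\E Y_+=\frac12\E|Y|\ge c\sqrt V$, hence $Y>0$ with probability at least $c$. But on $\{\sigma>2\pi\}$ we have $Y=-e^{2\pi}v_{2\pi}-v_0<0$. So in every case $\sigma\le2\pi$ with probability at least $c$, and the Markov property gives a geometric tail.

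Let $\rho$ be the first time at which $|M|\ge|\zeta_0|/2$. Before $\rho$,
\begin{equation*}
\arg\zeta_s-\arg\zeta_0=\frac s2+\arg(1+M_s/\zeta_0).
\end{equation*}
Since $\arg\zeta_s\in[0,\pi]$, this implies $\sigma\wedge\rho\le3\pi$. Also $c|\zeta_0|\le|\zeta_s|\le2|\zeta_0|$ before $\sigma\wedge\rho$. During a flight, $\Phi$ equals $\pi^{-1}\arg\zeta+O(1/|\zeta|)$ plus a fixed integer. On $\{\sigma<\rho\}$ we conclude that
\begin{equation*}
\delta=\pi^{-1}\operatorname{Im}(M_\sigma/\zeta_0)+O(|M_\sigma/\zeta_0|^2+1/|\zeta_0|).
\end{equation*}

The complementary event has probability at most $4\E|M_{\sigma\wedge\rho}/\zeta_0|^2$. On it $|\delta|\le1+\sigma/2\pi$, whose conditional second moment at time $\rho$ is bounded. Moreover $M_{\sigma\wedge\rho}/\zeta_0$ is bounded and has mean zero. Therefore
\begin{equation}\label{eq:flight}
|\E\delta|+\E\delta^2\le C\psi(\zeta_0),\qquad\psi(\zeta_0):=\frac1{|\zeta_0|}+\frac{\E|M_{\sigma\wedge\rho}|^2}{|\zeta_0|^2}.
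\end{equation}
The same proof covers a flight cut at a fixed time. Note that $\psi\le C$ and
\begin{equation}\label{eq:psi}
\psi(\zeta_0)\le\frac1{|\zeta_0|}+C\,\E\int_0^{\sigma\wedge\rho}\frac{V\,ds}{|\zeta_s|^2}\le\frac1{|\zeta_0|}+\frac{CV}{|\zeta_0|^2}.
\end{equation}

\subsection{Counting the flights}

Let $I_t$ be the time spent in the wall, plus the sum of $\psi$ over the flights that leave the wall, both up to $t\wedge\tau$. We claim that
\begin{equation}\label{eq:I}
\E_nI_t\le C(1+t/t_*)\qquad\text{for every $n$ in the box.}
\end{equation}

\emph{Flights leaving at $u\le V/2$.} Start from the site $(u,0)$. With probability at least $c$, the second species does not react during a time $1/V$, while $x$ gains at least $cV/\ell$ without returning to its initial value. Undoing this gain, at death rate at most $5V$, takes time at least $c/\ell$ with probability at least $\frac12$. The expected number of visits to the site before $t\wedge\tau$ is thus at most $C(1+t\ell)$. Its expected occupation time is at most
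\begin{equation*}
\mu:=C(1+t)\ell^2/V^2 ,
\end{equation*}
and on average at most $\mu g$ flights leave from it. The terms $1/|\zeta_0|$ in \eqref{eq:psi} therefore sum to at most $C\mu V\log V$.

For the integral terms, let $\bar p_s$ be the transition kernel killed on entering the wall or leaving the box. Off the wall $\kappa\le2$, and the site $(u,1)$ receives the rate $g$ from the wall. The backward equation gives
\begin{equation*}
\frac d{ds}\sum_n\bar p_s(n,n')\le2\sum_n\bar p_s(n,n')-\sum_ug\,\bar p_s((u,1),n').
\end{equation*}
Hence $\sum_ug\int_0^{3\pi}\bar p_s((u,1),n')\,ds\le e^{6\pi}$. Up to age $3\pi$, these flights thus spend an expected total time at most $C\mu$ at each site. Their integral terms also sum to at most $C\mu V\log V\le C(1+t)/t_*$.

\emph{Flights leaving at $u>V/2$.} Each has $\psi\le C/V$. While $u\ge V/4$ and $v\le V/16$, the ratio of births to deaths of the second species is at least $18/17$. Leaving this region takes time at least $c$ with probability $1-o(1)$. By the gambler's ruin estimate, with probability at least $c$ the flight lasts a time $c$ or ends at $\tau$. The expected number of these flights is therefore at most $C(1+t)$.

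\emph{Time in the wall.} The expected number of births of $X$ is at most $5V(1+t)$. The expected time in the wall with $u\le V/2$ is thus at most $C(1+t)\ell/V$. For the rest of the wall use the function $(1-v)_+$. It starts at most at $V+1$, gains one at each entry in the wall, and has drift at most $-u/2$ there. This drift is at most $V/2$ everywhere on the wall, and at most $-V/4$ where $u>V/2$. The expected number of entries is at most $C(1+t)\ell^2$. Dynkin's formula gives
\begin{equation}\label{eq:walltime}
\E_n[\text{time in the wall before }t\wedge\tau]\le C+C(1+t)\ell^2/V .
\end{equation}
This proves \eqref{eq:I}.

\subsection{End of the proof}

In the stationary state $\E I_t$ is linear in $t\le V$, up to a negligible error. Applying \eqref{eq:I} at $t_*$, and then \eqref{eq:kac}, we obtain $\E(I_t+I_t^2)\le Ct/t_*+o(1)$ for $t\le t_*$.

It remains to treat the flight in progress at time zero. By \eqref{eq:psi}, its contribution is $o(1)$ provided the disc $|\zeta|\le V^{2/3}$ has stationary mass $o(1)$. To check this, count the time spent in the disc before $t_*\wedge\tau$. The wall, the initial flight and the parts of flights after $\rho$ contribute at most $C+C\E I_{t_*}\le C$. Before $\rho$, flights leaving at $u>V/2$ avoid the disc, and the others contribute at most $C\mu V^{4/3}=o(t_*)$.

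Split $\sum_j\delta_j$ into martingale differences and conditional means. By \eqref{eq:flight}, its second moment is at most $C\E(I_t+I_t^2)+o(1)$. Then \eqref{eq:decomp} gives \eqref{eq:goal} with $J_0=1/2\pi$ and $t_1=ct_*$. This proves Theorem \ref{th:3}(b), and the bound on $Q$ in (c).

In case (c), $\kappa\ge2$ off the axes and $\kappa\le2+V\one_{\{v\le0\}}$ everywhere. By \eqref{eq:walltime} with $t=V$, the wall has stationary mass at most $C/V$. Hence $\Lambda\le C$, which completes (c).

\section{The three-species ring}

In the variables $\xi=(x/V-1,\,1-y/V,\,z/V-1)$, the rate equations of \eqref{eq:exd} read $\dot\xi_j=-\xi_j-\varphi(\xi_{j-1})$, with indices modulo $3$. The cube $[-1,1]^3$ is forward invariant. We use the Lyapunov function of the secant criterion \cite{AS}. With $\varphi_j=\varphi(\xi_j)$,
\begin{equation*}
\frac d{dt}\sum_j\int_0^{\xi_j}\varphi(s)\,ds=-\sum_j\varphi_j\Big(\xi_j-\frac{\varphi_j}2\Big)-\frac12\Big(\sum_j\varphi_j\Big)^2 .
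\end{equation*}
For $k=2$ this is negative whenever $\xi\ne0$. For $k$ close to $2$, every orbit in the cube therefore ends in a prescribed small neighbourhood of the origin.

The eigenvalues at the origin are $-1-k$ and $-1+ke^{\pm i\pi/3}$. There are no quadratic terms, and the cubic normal form for the complex amplitude $\chi$ is
\begin{equation*}
\dot\chi=\big[-1+e^{i\pi/3}(k-k^3|\chi|^2)\big]\chi .
\end{equation*}
The Hopf bifurcation at $k=2$ is thus nondegenerate and supercritical. By the Hopf and centre manifold theorems \cite{Kuz}, for $k$ slightly above $2$ there is a hyperbolic cycle with period close to $2\pi/\sqrt3$. It attracts the whole cube except for the one-dimensional stable manifold of the origin. Fix such a $k$.

The projection of the cycle on the $(x,y)$ plane is, after rescaling, $C^1$-close to a centred ellipse. Its polar angle $\theta$ is therefore strictly monotone. Let $\Theta$ be the smooth asymptotic phase, in turns and with the same orientation, so that $\dot\Theta=J_0$. Both angles advance strictly monotonically by one turn per period. Hence, on a thin tube $\mathcal U$ around the cycle, $\Theta-\theta$ is single valued and has oscillation at most $1-c$. This remains true when the centre is shifted by $O(1/V)$.

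We show next that the stationary law lives in the tube. Choose a strictly trapping tube $\mathcal U_1$ with closure inside $\mathcal U$. Over a bounded time, the rescaled chain stays within any fixed distance of its fluid limit, except with probability $Ce^{-cV}$ \cite{DN}. Starting in $\mathcal U_1$, it thus stays in $\mathcal U$ for one unit of time and ends in $\mathcal U_1$, except with probability $Ce^{-c_0V}$ for some $c_0>0$.

Fix $\varepsilon>0$. From any point of the cube, multiply the birth rates by constants in $[1-\varepsilon,1+\varepsilon]$ for a short time. The endpoints so obtained fill an open set, which meets the basin of the cycle. By compactness, finitely many such choices and one integer time $t_\varepsilon$ suffice to steer every point into $\mathcal U_1$. The modified chain has relative entropy at most $C\varepsilon^2V$ with respect to the original one. By the entropy inequality, the original chain is in $\mathcal U_1$ at time $t_\varepsilon$ with probability at least $ce^{-C\varepsilon^2V}$. In the stationary state the probabilities of moving into and out of $\mathcal U_1$ between times $0$ and $t_\varepsilon$ are equal, so
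\begin{equation*}
P(\text{cube}\setminus\mathcal U_1)\,ce^{-C\varepsilon^2V}\le Ct_\varepsilon e^{-c_0V}.
\end{equation*}
Take $\varepsilon$ small. The complement of the cube has exponentially small mass by Poisson domination. Hence the complement of $\mathcal U_1$ is negligible.

In the tube, $\Theta$ has drift $J_0+O(1/V)$ and quadratic variation rate $O(1/V)$. The increment of $\Theta$ differs from $J_0t$ by at most $C(t/V+t^2/V^2)$ in mean square. Since $W_t$ differs from this increment by at most $1-c$, \eqref{eq:goal} holds with $t_1$ a small multiple of $V$. This proves Theorem \ref{th:3}(d).

\end{document}
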